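# The approximability of product targeting with hurdle rates and minimum-quantity commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product targeting problem assigns offers to clients subject to budgets, contact limits, minimum-quantity commitments and a hurdle rate $R$ on the return on investment. Even finding a profitable feasible campaign is NP-hard. We study what becomes possible, for an unbounded number of products and $0<R\le1$, when the commitments are lowered by a fraction $\varepsilon$ (and rounded down) and the hurdle rate by a fraction $\gamma$. Budgets and contact limits remain exact. Assume P $\ne$ NP. If every client may receive at least $M$ offers and $\min\{\varepsilon,R\}\le32^{-M}$, the best polynomial-time approximation factor is $\Theta(\gamma^{-1}\min\{\varepsilon,R\}^{-1/M})$, with absolute constants. For $M=1$ and $\gamma\le1/2$, as $\min\{\varepsilon,R\}\to0$, it is asymptotically between one and two times $1/(2\gamma\min\{\varepsilon,(1-\gamma)R\})$. The lower value is asymptotically exact if $\varepsilon/R$ tends to $0$ or $\infty$, and also if each product earns the same revenue from all its eligible clients. The main tool is a rounding theorem for fractional packings of divisible items, with an optimal constant. It also shows that weighted matching with lower quotas, relaxed in the same way, has approximation threshold $(1+o(1))/(2\varepsilon)$.

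*Keywords:* Direct marketing; Hurdle rate; Minimum quantities; Approximation algorithms; Non-approximability

## 1. Introduction

A firm that plans a direct-marketing campaign decides which products to promote and which clients to approach for each. Building on Cohen [6], Talla Nobibon, Leus and Spieksma [15] formulated this task as an integer program. Each product has a budget, a fixed cost, and a minimum number of offers that must be made if it is promoted. Each client has a contact limit. The campaign as a whole must reach a prescribed return on investment, the hurdle rate. They proved that finding any feasible campaign with positive profit is NP-hard, and turned to branch-and-price and heuristics. The model was later extended to bundles and channels [7]. We know of no published approximation guarantee for it.

The hardness proof in [15] has a single product, and it needs the constraints to hold with equality. A planner will usually accept a small deviation from a commitment or a hurdle rate. The proof therefore leaves open how much profit can be guaranteed in exchange for a given deviation. That is the question we address.

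The ingredients of the model have been studied separately. For generalized assignment with minimum quantities, Krumke and Thielen [13] obtain optimal profit with relaxed constraints when the number of bins is fixed. For matching with exact lower quotas, Arulselvan et al. [2] show that the best approximation factor grows with the quotas. Feige et al. [9] maximize submodular revenue minus cost, and obtain the tight ratio $1-\ln(1+R)/R$ when the optimum has return $R$. Their output has neither a hurdle rate nor commitments to meet. Bhawalkar et al. [5] impose a return constraint on each buyer and prove strong non-approximability for general costs.

We obtain four results.

1. For every minimum contact limit $M$, we determine the best approximation factor up to absolute constants, provided $\min\{\varepsilon,R\}\le 32^{-M}$ (Theorem 1). The losses caused by the two tolerances multiply, so neither tolerance can replace the other.
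2. For arbitrary contact limits and $\gamma\le1/2$, we narrow the asymptotic gap to a factor of two. We close it when $\varepsilon/R$ tends to $0$ or $\infty$, and when revenues depend only on the product (Theorem 2).
3. We prove a rounding theorem in which every selected product receives its own guarantee, measured in its own weights (Theorem 3). Its constant is optimal.
4. We deduce the asymptotically optimal factor for weighted matching with relaxed lower quotas (Corollary 1).

Section 2 gives the model and the main statements. Section 3 sets up a linear relaxation, which Section 4 rounds. Section 5 contains the lower bounds, Section 6 some extensions, and Section 7 the conclusions. Three longer proofs are in the appendices.

## 2. Basic formulation

There are $m$ clients and $n$ products. Offering product $j$ to client $i$ yields revenue $p_{ij}\ge0$ and costs $c_{ij}\ge0$. Product $j$ has a fixed cost $f_j\ge0$, a budget $B_j\ge0$ and an integer commitment $O_j\ge1$. Client $i$ has an integer contact limit $M_i\ge1$. All data are rational.

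A *campaign* consists of binary variables $x_{ij}\le y_j$ such that

$$\sum_i c_{ij}x_{ij}\le B_j\quad\text{for all }j,\qquad \sum_jx_{ij}\le M_i\quad\text{for all }i.$$

Its revenue is $P=\sum p_{ij}x_{ij}$, its cost is $C=\sum c_{ij}x_{ij}+\sum f_jy_j$, and its profit is $P-C$. It is *feasible* if

$$P\ge(1+R)C,\qquad \sum_ix_{ij}\ge O_jy_j\quad\text{for all }j.$$

Let OPT be the largest profit of a feasible campaign. This is model (M1) of [15]. Throughout, $R,\varepsilon,\gamma\in(0,1]$ are fixed rationals and $R'=(1-\gamma)R$.

**Definition 1.** A campaign is *$(\varepsilon,\gamma)$-feasible* if

$$P\ge(1+R')C,\qquad \sum_ix_{ij}\ge\lfloor(1-\varepsilon)O_j\rfloor y_j\quad\text{for all }j.$$

The *threshold* $\alpha_M$ is the infimum of all $\alpha\ge1$ for which a deterministic polynomial-time algorithm returns an $(\varepsilon,\gamma)$-feasible campaign of profit at least $\mathrm{OPT}/\alpha$ on every instance with $\min_iM_i\ge M$.

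**Theorem 1.** *Let $M\ge1$ and $\theta=\min\{\varepsilon,R\}^{-1/M}$. Unless P = NP,*

$$\frac{\theta/16-1}{\gamma}\le\alpha_M\le\frac{144\,\theta}{\gamma}.$$

*In particular, $\alpha_M=\Theta(\theta/\gamma)$ whenever $\theta\ge32$.*

The case $M=1$ covers all instances, and here we can be more precise. Call client $i$ *eligible* for product $j$ if $c_{ij}\le B_j$. Call an instance *flat* if each product earns the same revenue from all its eligible clients.

**Theorem 2.** *Let $\gamma\le1/2$ and $X=\max\{1/\varepsilon,1/R'\}$. Unless P = NP,*

$$X-2\;\le\;2\gamma\,\alpha_1\;\le\;\frac1\varepsilon+\frac1{R'}+\frac2{\sqrt\varepsilon}+7 .$$

*On flat instances the lower bound still holds, and the upper bound improves to $X+\sqrt X+6$.*

As $X\to\infty$, the ratio of the two bounds is at most $2+o(1)$. It tends to $1$ if $\varepsilon/R\to0$, if $\varepsilon/R\to\infty$, or if the instances are flat. All upper bounds are unconditional, and all lower bounds hold for polynomially bounded integer data.

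## 3. A set-covering relaxation

### 3.1. Maximizing the surplus

As in [15], a *column* $u$ consists of a product $j(u)$ and a set $S_u$ of at least $O_{j(u)}$ clients whose offers fit the budget $B_{j(u)}$. Let $P_u$ be its revenue and $C_u$ its cost, including the fixed cost. Its *surplus* is

$$s_u=P_u-(1+R')C_u .$$

A feasible campaign has $RC\le P-C$. The columns of an optimal campaign therefore have total surplus at least $\mathrm{OPT}-(R'/R)\mathrm{OPT}=\gamma\,\mathrm{OPT}$. We accordingly drop the hurdle-rate constraint and consider

$$\text{maximize }\sum_us_uz_u\quad\text{subject to}\quad\sum_{u:\,i\in S_u}z_u\le M_i\ \ \forall i,\qquad\sum_{u:\,j(u)=j}z_u\le1\ \ \forall j,\qquad z\ge0.\tag{1}$$

Assume $\mathrm{OPT}>0$. By trying all possibilities, we may suppose that we know the largest revenue of a single offer in an optimal campaign. Scale the data so that this revenue is $1$, and forbid all offers with larger revenue. Then $P_u\le m$ for every column, and $\mathrm{OPT}\ge R/(1+R)\ge R/2$. Arbitrarily small additive errors thus have no effect on the threshold.

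**Proposition 1.** *For every $\zeta>0$, a solution of (1) with value at least $\gamma\,\mathrm{OPT}-\zeta$ can be found in time polynomial in the input size and $1/\zeta$. It uses only columns with $s_u>0$.*

The proof is given in Appendix A. From now on we consider only the columns in the support of this solution.

### 3.2. From columns to campaigns

Suppose $R'>0$, and fix a rational $\beta$ with $0<\beta\le R'/(1+R')$. We allow column $u$ to lose a fraction $\varepsilon$ of its clients and an amount $D_u$ of its revenue. Define

$$D_u=\min\{s_u,\beta P_u\},\qquad\kappa_u=\frac{\beta P_u}{D_u}\ge1,\qquad w_u=P_u-C_u-D_u,$$

$$a_{iu}=\max\Big\{\frac1{\varepsilon|S_u|},\frac{p_{i,j(u)}}{D_u}\Big\}\quad(i\in S_u),\qquad a_u=\sum_{i\in S_u}a_{iu}.$$

Put $A=1/\varepsilon+1/\beta$ in general, and $A=\max\{1/\varepsilon,1/\beta\}$ for flat instances. Then

$$a_u\le\kappa_uA,\qquad w_u\ge(1-\beta)\kappa_us_u.\tag{2}$$

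The first inequality holds because $P_u/D_u=\kappa_u/\beta$. For the second, note that $C_u\le(1-\beta)(P_u-s_u)$. If $D_u=\beta P_u$, this gives $w_u\ge(1-\beta)s_u$. If $D_u=s_u\le\beta P_u$, it gives $w_u\ge\beta(P_u-s_u)\ge(1-\beta)\beta P_u=(1-\beta)\kappa_us_u$.

**Definition 2.** A family $F$ of columns of distinct products is *admissible* if there are shares $\xi_{iu}\in[0,1]$, for $u\in F$ and $i\in S_u$, such that

$$\sum_{u}\xi_{iu}\le M_i\quad\text{for all }i,\qquad\sum_{i\in S_u}a_{iu}(1-\xi_{iu})\le1\quad\text{for all }u\in F.$$

We call the last sum the *loss* of $u$.

**Proposition 2.** *An admissible family $F$ can be turned in polynomial time into an $(\varepsilon,\gamma)$-feasible campaign of profit at least $\sum_{u\in F}w_u$.*

**Proof.** The shares give each $u\in F$ at least $(1-\varepsilon)|S_u|$ clients and revenue at least $P_u-D_u$. They belong to the polytope

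$$\Big\{0\le\xi\le1:\ \sum_u\xi_{iu}\le M_i\ \ \forall i,\quad\sum_{i\in S_u}\xi_{iu}\ge\lfloor(1-\varepsilon)O_{j(u)}\rfloor\ \ \forall u\in F\Big\}.$$

This is a bipartite degree polytope, so it is integral. Take a vertex of maximum revenue. Each product is offered to a subset of its column, so the budgets hold and the cost is at most $\sum_FC_u$. The revenue is at least $\sum_F(P_u-D_u)$, which is at least $(1+R')\sum_FC_u$ because $D_u\le s_u$. ∎

## 4. Approximation algorithms

### 4.1. A rounding theorem

The following theorem does not depend on how the weights $a_{iu}$ arose. Admissibility is understood with all $M_i=1$.

**Theorem 3.** *Consider finitely many columns with positive rational weights $a_{iu}$ and rationals $z_u,t_u\in(0,1]$. Suppose that $z$ satisfies the constraints of (1) with all $M_i=1$, and that for every $u$,*

$$(1-z_u)\,t_ua_u\le2\Big(1-\sum_{v:\,j(v)=j(u)}t_vz_v\Big).\tag{3}$$

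*For every $\zeta\in(0,1)$ one can construct, in time polynomial in the input size and $1/\zeta$, a list of admissible families in which each column $u$ appears with frequency at least $t_uz_u-2\zeta$.*

The proof is given in Appendix B. A contested client is shared in proportion to $\lambda_ua_{iu}$, where $\lambda_u$ is a priority of column $u$. Under this rule, any two columns impose equal losses on each other after scaling by their priorities. The priorities are adjusted until every column has a small average loss. A local search then turns this average bound into a bound for every selected column.

The local search follows Lovász's partition argument for graphs [14]. For asymmetric weights, an earlier rescaling due to Ball and Alon loses a factor of two, which is unavoidable for digraphs (see [1,12]). Proportional sharing avoids that loss here.

Suppose each product has one column. Then (3) holds for $t_u=\min\{1,2/a_u\}$. In particular, for $\varepsilon\le1/2$, any fractional packing can be rounded at rate $2\varepsilon$ so that every selected set keeps a fraction $1-\varepsilon$ of its own additive value.

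This rate is optimal for every $\varepsilon<1/2$. Take a rational $q\in(2\varepsilon,1)$ and a large $N$ with $qN$ integral. Let the clients be the $qN$-element subsets of $\{1,\dots,N\}$, and let $S_u$ consist of those containing $u$. Put $z_u=1/(qN)$ and $a_{iu}=1/(\varepsilon|S_u|)$. Any two columns overlap in a fraction $(qN-1)/(N-1)>2\varepsilon$ of their clients, so an admissible family has at most one column. Since $\sum z_u=1/q$, no rate above $q$ is possible.

### 4.2. Algorithm 1: arbitrary contact limits

> **Algorithm 1**
> 1. Compute $z$ by Proposition 1.
> 2. For a large integer $K$, replace each column $u$ by $\lfloor Kz_u\rfloor$ copies of value $1/K$.
> 3. Replace each client $i$ by $M_i$ clones. Distribute the copies containing $i$ among them, at most $K$ per clone.
> 4. Apply Theorem 3 with $t_u=\bar t/\kappa_u$, where $\bar t=2/(A+2)$.
> 5. Take the listed family with the largest $\sum w_u$, and apply Proposition 2.

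In step 3 we may assume $M_i\le n$.

**Proof of the upper bounds in Theorem 2.** We have $t_u\le\bar t$, and (2) gives $t_ua_u\le\bar tA=2(1-\bar t)$. Hence (3) holds. A family that is admissible for the clones is admissible for the original clients. The support of $z$ has polynomial size and $w_u\le m$, so polynomial values of $K$ and $1/\zeta$ make all additive errors arbitrarily small. Up to these errors, the profit is at least

$$\sum_ut_uz_uw_u\ge(1-\beta)\bar t\sum_uz_us_u\ge\frac{2\gamma(1-\beta)}{A+2}\,\mathrm{OPT}.$$

Write $\beta=\rho/(1+\rho)$. Then $2\gamma\alpha_1\le(1+\rho)(A+2)$ for every rational $\rho\in(0,R']$, and by continuity also for $\rho=\min\{R',\sqrt\varepsilon\}$. In general,

$$(1+\rho)(A+2)=\frac1\varepsilon+\frac1\rho+\frac\rho\varepsilon+4+3\rho\le\frac1\varepsilon+\frac1{R'}+\frac2{\sqrt\varepsilon}+7.$$

For flat instances, $A\le X+1$ and $\rho\le X^{-1/2}$. The bound is then at most $(1+X^{-1/2})(X+3)\le X+\sqrt X+6$. ∎

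### 4.3. Algorithm 2: contact limits at least $M$

The second algorithm uses sampling with alteration, as in [3]. Columns with a thin margin are sampled less often and are served first.

> **Algorithm 2**
> 1. Compute $z$ by Proposition 1.
> 2. Choose rationals $t_u$ between $(2\kappa_uA)^{-1/M}/3$ and $(2\kappa_uA)^{-1/M}/e$. Order the columns by non-decreasing $t_u$.
> 3. Let each product independently pick at most one of its columns, picking $u$ with probability $t_uz_u$.
> 4. Give each client $i$ to the first $M_i$ picked columns that contain it.
> 5. Discard the columns whose loss exceeds $1$.

**Proof of the upper bound in Theorem 1.** First let $\gamma\le1/2$, and take $\beta=R/(2+R)$. Then $\beta\le\min\{1/3,R'/(1+R')\}$ and $A\le4\theta^M$.

Condition on $u$ being picked. It loses client $i$ only if at least $M_i$ earlier picked columns contain $i$. Their number is a sum of independent Bernoulli variables with mean at most $t_uM_i$. The probability of this event is therefore at most

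$$\frac{(t_uM_i)^{M_i}}{M_i!}\le(et_u)^{M_i}\le(et_u)^M\le\frac1{2\kappa_uA}.$$

By (2), the loss $\ell_u$ of $u$ has conditional expectation at most $1/2$. The retained columns form an admissible family of weight at least $Z=\sum_{u\text{ picked}}w_u(1-\ell_u)$. Using (2) again,

$$\mathbb E Z\ge\frac12\sum_ut_uz_uw_u\ge\frac{1-\beta}{6}(2A)^{-1/M}\sum_uz_us_u\ge\frac{\gamma\,\mathrm{OPT}-\zeta}{72\,\theta}.$$

Conditional expectations of $Z$ involve only tails of sums of independent Bernoulli variables, which dynamic programming computes exactly. We can thus fix the choices one product at a time and attain $Z\ge\mathbb EZ$ deterministically. Proposition 2 gives $\alpha_M\le72\theta/\gamma$. For $\gamma>1/2$, running the algorithm with tolerance $1/2$ costs at most a further factor of two. ∎

## 5. Non-approximability

### 5.1. Two families of instances

Let $\Phi(\tau)=\mathbb E\min\{\mathrm{Poi}(\tau),M\}$, where $\mathrm{Poi}(\tau)$ is a Poisson variable with mean $\tau$. The function $\Phi$ is increasing and concave, and $\Phi(0)=0$.

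**Proposition 3.** *Fix $M\ge1$ and $\eta>0$. Given a set $U$, an integer $k$, and subsets of $U$ that all have size $|U|/k\ge1/\eta$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ of the subsets partition $U$.*
- *NO: for every $\tau\ge0$ and every collection of $\tau k$ subsets, with repetitions allowed,* $\sum_{i\in U}\min\{\mathrm{cov}(i),M\}\le(\Phi(\tau)+\eta)|U|$. *Here $\mathrm{cov}(i)$ is the number of chosen subsets containing $i$.*

This is a variant of the covering gaps of Feige [8], Feige, Lovász and Tetali [10], and Barman, Fawzi and Fermé [4]. We need it for all $\tau$ at once, and Appendix C derives it by their method.

Let the clients be the elements of $U$, with $M_i=M$. Create $M$ products for each subset, and write $T_j$ for the subset of product $j$. Set $B_j=0$. Set $c_{ij}=0$ for $i\in T_j$, and $c_{ij}=1$, $p_{ij}=0$ for $i\notin T_j$. Only the clients in $T_j$ are then eligible for $j$. We complete the data in two ways, both flat, and measure totals in units of $|U|$.

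*Type I($r$).* Put $p_{ij}=1+r$ on $T_j$, $f_j=|T_j|$ and $O_j=1$. In the YES case, some campaign meets all commitments with revenue $(1+r)M$ and cost $M$. In the NO case, a campaign with $\tau k$ products has cost $\tau$ and revenue at most $(1+r)(\Phi(\tau)+\eta)$.

*Type II.* Put $p_{ij}=1$ on $T_j$, $f_j=0$ and $O_j=|T_j|$. In the YES case, some campaign meets all commitments with revenue $M$ and cost $0$. In the NO case, a campaign with $\tau k$ products that meets the relaxed commitments has revenue between $(1-\varepsilon-\eta)\tau$ and $\Phi(\tau)+\eta$.

We use type II only for $\varepsilon<1/2$. In both types, the values of $\tau$ that allow a non-negative profit then lie in a bounded interval, uniformly for small $\eta$. By compactness, any profit bound computed with $\eta=0$ holds up to an error that vanishes as $\eta\to0$. We therefore calculate with $\eta=0$.

### 5.2. The hurdle rate amplifies gaps

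**Lemma 1.** *Consider one of these families, and let $0<g<s$ be rationals. Suppose that in the YES case some campaign meets all commitments and has $P-(1+R)C=s$. Suppose that in the NO case every campaign meeting the relaxed commitments has profit less than $g$. Then $\alpha_M\ge(s-g)/(\gamma g)$ unless P = NP.*

**Proof.** We may assume that $(s-g)/\gamma>g$. Add a product $0$ with $O_0=1$, $B_0=0$ and fixed cost $f_0=(s-g)/(\gamma R)$. Add a client with contact limit $M$ who is eligible only for product $0$ and is its only eligible client. The revenue of this offer is $(1+R)f_0-s$. It is non-negative, because $(1+R)f_0\ge2Rf_0\ge2\max\{g,s-g\}\ge s$.

In the YES case, adding this offer to the given campaign meets the hurdle rate with equality. Hence $\mathrm{OPT}\ge Rf_0=(s-g)/\gamma$.

In the NO case, a campaign with $y_0=1$ that meets the relaxed commitments has

$$P-(1+R')C<g+(1+R)f_0-s-(1+R')f_0=0.$$

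So every $(\varepsilon,\gamma)$-feasible campaign has $y_0=0$ and profit less than $g$. An algorithm with a factor below $(s-g)/(\gamma g)$ would distinguish the two cases. ∎

The enlarged instances are still flat. After scaling by a constant, all their data are polynomially bounded integers.

### 5.3. The lower bounds

**Proof of the lower bound in Theorem 1.** We may assume $\theta>16$. The function $\psi(\tau)=1-\Phi(\tau)/\tau$ is non-decreasing. Moreover, $\tau-\Phi(\tau)\ge\Pr[\mathrm{Poi}(\tau)=M+1]$ and $(M+1)!\le(2M)^M$. For $0<t\le1/2$ this gives

$$\psi(tM)\ge\frac{e^{-tM}(tM)^M}{(M+1)!}\ge\Big(\frac{te^{-t}}2\Big)^M>\Big(\frac t4\Big)^M.\tag{4}$$

If $\varepsilon\le R$, use type II, where $s=M$. In the NO case, a non-empty campaign meeting the relaxed commitments has $\psi(\tau)\le\varepsilon$. By (4) with $t=4/\theta$, its profit is at most $\tau<4M/\theta$. Lemma 1 gives $\alpha_M\ge(\theta/4-1)/\gamma$.

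If $R<\varepsilon$, use type I($2R$), where $s=RM$. In the NO case, the profit is at most $(1+2R)\Phi(\tau)-\tau\le\tau(2R-\psi(\tau))$. By (4) with $t=8/\theta$, this is positive only if $\tau<8M/\theta$. The profit is thus at most $16RM/\theta$, and Lemma 1 gives $\alpha_M\ge(\theta/16-1)/\gamma$. ∎

**Proof of the lower bound in Theorem 2.** For $M=1$ we have $\Phi(\tau)=1-e^{-\tau}$. The trapezoid bound for the convex function $e^{-x}$ on $[0,\tau]$ gives

$$\Phi(\tau)\le\tau\Big(1-\frac{\Phi(\tau)}2\Big),\qquad\text{equivalently}\qquad\Phi(\tau)\le\frac\tau{1+\tau/2}.\tag{5}$$

For $\varepsilon<1/2$, use type II, where $s=1$. By (5), the condition $\Phi(\tau)\ge(1-\varepsilon)\tau$ implies $\Phi(\tau)\le2\varepsilon$. Lemma 1 gives $2\gamma\alpha_1\ge1/\varepsilon-2$. For $\varepsilon\ge1/2$ this inequality is trivial.

Next use type I($R$), where $\mathrm{OPT}\ge R$ in the YES case. In the NO case, the relaxed hurdle rate requires $(1+R)\Phi(\tau)\ge(1+R')\tau$. By (5), this forces $\tau\le2\gamma R\le R$. The profit is then at most

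$$(1+R)\Phi(\tau)-\tau\le\tau(R-\tau/2)\le2\gamma RR'.$$

Hence $2\gamma\alpha_1\ge1/R'$. ∎

## 6. Extensions

**Matching with lower quotas.** In the problem of [2], applicants are matched to posts along edges of non-negative weight. Each applicant takes at most one post. Post $j$ is either closed or receives between $O_j\ge1$ and $N_j$ applicants.

**Corollary 1.** *Let $\varepsilon<1/2$, and allow an open post to receive as few as $\lfloor(1-\varepsilon)O_j\rfloor$ applicants. Unless P = NP, the approximation threshold, measured against the unrelaxed optimum, lies between $1/(2\varepsilon)$ and $(1/\varepsilon+2/\sqrt\varepsilon+7)/2$.*

**Proof.** Take as columns the sets of neighbours of a post that satisfy its quotas, with $C_u=0$ and $s_u=P_u$ equal to their weight. Program (1) is then a relaxation of the problem, and its pricing problem is solved by sorting. Since $C_u=0$, inequality (2) and Proposition 2 hold for every $\beta\in(0,1)$. Algorithm 1 therefore approaches the factor $(1+\rho)(1/\varepsilon+1/\rho+3)/2$, and we take $\rho=\sqrt\varepsilon$. The type II instances with $M=1$ are instances of this problem. Their two cases have values $1$ and at most $2\varepsilon+o(1)$. ∎

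**Exact commitments.** Algorithm 2 produces integral shares, so it gives each selected product at least $(1-\varepsilon)O_j$ offers without rounding down. If all $O_j\le L$, the choice $\varepsilon=1/(L+1)$ meets the commitments exactly. The resulting factor is $O(\max\{L,1/R\}^{1/M}/\gamma)$.

**Exactly feasible output.** Let $\varepsilon<1$ and $R\le1-\gamma$. Run either algorithm with commitments $\lceil O_j/(1-\varepsilon)\rceil$ and hurdle rate $R/(1-\gamma)$. The output then satisfies every constraint of the original model. Its guarantee is relative to the best campaign that has these safety margins.

**Both tolerances are needed.** Letting $\varepsilon$ or $\gamma$ tend to zero in the lower bounds shows that, on general instances, no constant factor is possible if only one of the two constraints is relaxed, unless P = NP. Unlike the reduction from Partition in [15], this holds for polynomially bounded data.

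## 7. Summary and conclusions

When $\min\{\varepsilon,R\}$ is small, the fraction of the optimal profit that can be guaranteed in polynomial time is of order $\gamma\min\{\varepsilon,R\}^{1/M}$, assuming P $\ne$ NP. Thin margins and tight commitments limit the guarantee in the same way, and larger contact limits soften both. The last point is consistent with the experiments in [15], where instances with small contact limits were the hardest. Our statements concern the worst case, and we have not tested the algorithms computationally.

Three gaps remain. For instances that are not flat, Theorem 2 leaves an asymptotic factor of at most two when $\varepsilon$ and $R$ are comparable. For $M\ge2$, we have not determined the leading constant. Finally, when $M$ is so large that $\theta\le16$, the lower bound of Theorem 1 is vacuous, and we prove only the upper bound $O(1/\gamma)$.

## Appendix A. Proof of Proposition 1

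Solving a configuration program by approximate pricing is standard; see, e.g., [11]. The pricing values here have both signs, so we work with additive errors.

An offer with $c_{ij}>m$ lies in no column of positive surplus, so we forbid it. The value $V$ of (1) is still at least $\gamma\,\mathrm{OPT}$. We may also assume $M_i\le n$. Since $s_u\le m$, duality shows that the value of (1) restricted to any set $\mathcal C$ of columns is the minimum over $\pi\in[0,m]^m$ of

$$L_{\mathcal C}(\pi)=\sum_iM_i\pi_i+\sum_j\max\Big\{0,\max_{u\in\mathcal C,\ j(u)=j}\Big(s_u-\sum_{i\in S_u}\pi_i\Big)\Big\}.$$

Fix $\pi$ and $j$. The values $p_{ij}-(1+R')c_{ij}-\pi_i$ lie in $[-3m,1]$. Round them down to multiples of $\delta/m$. A dynamic program over the clients finds the least cost for each cardinality and each rounded total value. It thus finds a best column for $j$ up to an additive $\delta$, in time polynomial in the input size and $1/\delta$.

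For each product, select this column if its priced value is positive. The selection defines an affine function $\ell$ with $\ell(\pi)\ge V-n\delta$. It satisfies $\ell\le L_{\mathcal C}$ everywhere, for every $\mathcal C$ containing the selected columns.

Run projected gradient descent on $[0,m]^m$ for $H$ steps, using at the point $\pi^h$ the function $\ell_h$ obtained in this way. The box has diameter $m^{3/2}$, and the gradients have norm at most $n\sqrt m$. The regret bound of online gradient descent [16], with step size $m/(n\sqrt H)$, gives

$$\min_\pi\frac1H\sum_h\ell_h(\pi)\ \ge\ \frac1H\sum_h\ell_h(\pi^h)-O\Big(\frac{nm^2}{\sqrt H}\Big).$$

So (1), restricted to the at most $nH$ generated columns, has value at least $V-n\delta-O(nm^2/\sqrt H)$. Take $\delta=\zeta/(2n)$, and let $H$ be a sufficiently large square of polynomial size. Solve the restricted program and delete the columns with $s_u\le0$. ∎

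## Appendix B. Proof of Theorem 3

Let $N$ be the number of columns. Put

$$r_u=(1-\zeta)t_uz_u,\qquad b_u=1-\sum_{v:\,j(v)=j(u)}r_v\ge\zeta,\qquad q=1-\zeta/3.$$

For priorities $\lambda_u>0$, write $\hat a_{iu}=\lambda_ua_{iu}$ and define

$$d(u,v)=\sum_{i\in S_u\cap S_v}a_{iu}\frac{\hat a_{iv}}{\hat a_{iu}+\hat a_{iv}},\qquad L_u=\sum_{v\ne u}r_v\,d(u,v).$$

Then

$$\lambda_ud(u,v)=\lambda_vd(v,u)\le\frac12\sum_{i\in S_u\cap S_v}\sqrt{\hat a_{iu}\hat a_{iv}}.\tag{6}$$

*Step 1: an inequality valid for all priorities.* Fix a client $i$, and sum over the columns containing it. The Cauchy–Schwarz inequality and $\sum z_u\le1$ give

$$\sum_{u\ne v}r_ur_v\sqrt{\hat a_{iu}\hat a_{iv}}=\Big(\sum_ur_u\sqrt{\hat a_{iu}}\Big)^2-\sum_ur_u^2\hat a_{iu}\le\sum_ur_u^2\hat a_{iu}\frac{1-z_u}{z_u},$$

where the first sum is over ordered pairs. Now sum over $i$ and use (6) and (3):

$$\sum_u\lambda_ur_uL_u\le(1-\zeta)\sum_u\lambda_ur_u\frac{(1-z_u)t_ua_u}2\le(1-\zeta)\sum_u\lambda_ur_ub_u.\tag{7}$$

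*Step 2: choosing the priorities.* Start with all $\lambda_u=1$. While some $u$ has $L_u>qb_u$, replace $\lambda_u$ by $\lambda_u/q$. The new $L_u$ is at least $q$ times the old one, and no other $L_v$ decreases. At all times, therefore, every column in the set $W$ of raised columns satisfies

$$L_u\ge q^2b_u\ge(1-2\zeta/3)b_u.$$

The columns outside $W$ have $\lambda_ur_ub_u\le1$. Substituting both facts in (7) yields $(\zeta/3)\sum_{u\in W}\lambda_ur_ub_u\le N$. Since $b_u\ge\zeta$, it follows that

$$\sum_u\lambda_ur_u\le4N/\zeta^2.\tag{8}$$

Column $u$ is thus raised at most $(3/\zeta)\ln(4N/(\zeta^2r_u))$ times. The procedure stops in polynomial time with $L_u\le qb_u$ for all $u$.

*Step 3: colouring.* Take $k=\lceil1/\zeta\rceil$ colours and $\lfloor kr_u\rfloor$ copies of each column $u$. A colour is *available* to a copy of $u$ if no other copy belonging to product $j(u)$ has that colour. At least $kb_u$ colours are available.

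The *load* of an available colour is the sum of $d(u,v)$ over the other copies $v$ of that colour. The loads of the available colours add up to at most $kL_u\le qkb_u$. So, in any partial or complete colouring, some available colour has load at most $q$.

Insert the copies one at a time, each in such a colour. Afterwards, while some copy has load above $1$ in its own colour, move it to an available colour of load at most $q$.

To bound the number of moves, let $\Psi$ be the sum of $\lambda_ud(u,v)$ over unordered pairs of copies with the same colour. This is well defined by (6). Inserting a copy of $u$ raises $\Psi$ by at most $\lambda_u$, so (8) gives $\Psi\le4kN/\zeta^2$ after the insertions. Each move lowers $\Psi$ by at least $\lambda_u(1-q)\ge\zeta/3$. The process therefore ends in polynomial time, with all loads at most $1$.

*Step 4: sharing.* Let $F$ be a colour class. Its columns belong to distinct products. Give $u\in F$ the share

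$$\xi_{iu}=\hat a_{iu}\Big/\sum_{v\in F:\,i\in S_v}\hat a_{iv}$$

of each client $i\in S_u$. Then

$$1-\xi_{iu}\le\sum_{v\in F\setminus\{u\}:\,i\in S_v}\frac{\hat a_{iv}}{\hat a_{iu}+\hat a_{iv}}.$$

The loss of $u$ is therefore at most its load, and $F$ is admissible. Finally, $u$ lies in a fraction $\lfloor kr_u\rfloor/k\ge t_uz_u-2\zeta$ of the colour classes. ∎

## Appendix C. Proof of Proposition 3

We use the following form of Label Cover [4, Proposition 3.2]. For all fixed $h\ge2$ and $\delta>0$, there is a fixed alphabet $\Sigma$ for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph $(V,E)$, a set of labels, and maps $\sigma_{e,v}$ from labels to $\Sigma$ for $v\in e$. One must distinguish between:

- YES: there is a labelling of $V$ under which, in every edge, all $h$ images agree.
- NO: under every labelling, at most a fraction $\delta$ of the edges contain two vertices whose images agree.

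Number the vertices of each edge from $1$ to $h$. Let $U$ consist of the pairs $(e,\varphi)$ with $e\in E$ and $\varphi:\Sigma\to\{1,\dots,h\}$. For a vertex $v$ and a label $a$, let

$$T(v,a)=\{(e,\varphi):\ v\in e\text{ and }\varphi(\sigma_{e,v}(a))\text{ is the position of }v\text{ in }e\}.$$

By regularity, each such set has size $|U|/k$, where $k=|V|$. Duplicating the elements makes this size at least $1/\eta$. In the YES case, the $k$ sets given by the labelling partition $U$.

Now consider the NO case. Choose $\tau_0$ with $\Phi(\tau_0)\ge M-\eta$. The claim is immediate for $\tau\ge\tau_0$, so let $\tau<\tau_0$. A collection of $\tau k$ sets gives each vertex a list of labels, counted with multiplicity.

Call an edge *bad* if one of its lists has more than $K$ entries, or if two of its vertices have listed labels with the same image. By regularity, the first condition holds for at most a fraction $h\tau_0/K$ of the edges. If each vertex picks a random label from its list, every other bad edge has two agreeing vertices with probability at least $1/K^2$. These other bad edges therefore form at most a fraction $\delta K^2$.

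Let $k_e$ be the total length of the lists in edge $e$. If $e$ is not bad and $\varphi$ is uniformly random, then

$$\mathrm{cov}(e,\varphi)=\sum_{b\in\Sigma}m_bY_b,$$

where the $Y_b$ are independent Bernoulli variables with mean $1/h$, and the multiplicities $m_b$ add up to $k_e$. By Jensen's inequality, replacing $m_bY_b$ by a sum of $m_b$ independent copies of $Y_b$ cannot decrease the expectation of a concave function. Also, $\mathrm{Bin}(k_e,1/h)$ is within total variation distance $k_e/h^2$ of $\mathrm{Poi}(k_e/h)$, by Le Cam's inequality. Hence

$$\mathbb E_\varphi\min\{\mathrm{cov}(e,\varphi),M\}\le\Phi(k_e/h)+Mk_e/h^2.$$

The average of $k_e/h$ over all edges is $\tau$. By concavity of $\Phi$,

$$\frac1{|U|}\sum_{i\in U}\min\{\mathrm{cov}(i),M\}\le\Phi(\tau)+M\Big(\frac{\tau_0}h+\frac{h\tau_0}K+\delta K^2\Big).$$

Choosing $h$, then $K$, then $\delta$ makes the last term at most $\eta$. ∎
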